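# A SHORT PROOF OF $\ell_0$ RECOVERY FROM MEASUREMENTS WITH OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $m$-sparse signal observed through $n$ linear measurements, $K$ of which are corrupted. Popilka, Setzer and Steidl showed that $\ell_0-\ell_0$ minimization with weight $\lambda\ge1$ recovers the signal if all square submatrices of the measurement matrix are invertible and $n\ge 2K+(\lambda+1)m$. We give a self-contained proof consisting of one classical observation on zeros and one count. For the same matrices and weights it needs only $n+1>2K+(\lambda+1)m$. This bound is sharp for uniform recovery when $1\le m\le n\le N$, where $N$ is the length of the signal.

## 1. Introduction

Many conditions are known under which a sparse vector can be separated from sparse errors in its measurements [3, 4, 8, 9, 10]. Let $A\in\mathbb C^{n,N}$, $n\le N$, and let $\|x\|_0$ be the number of non-zero components of $x$. The data are

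$$b:=Ax_0+e_0,\qquad \|x_0\|_0=m,\qquad \|e_0\|_0=K,$$

where $x_0$ is the signal and $e_0$ contains the outliers. Neither support is known. For a weight $\lambda>0$, consider

$$(\tilde{\mathrm P}_{0,0})\qquad \arg\min_{x,e}\ \|e\|_0+\lambda\|x\|_0\qquad\text{s.t.}\quad Ax+e=b.$$

The recovery theorem of Popilka, Setzer and Steidl [9, Proposition 2.2] states that $(x_0,e_0)$ is the unique solution if $\lambda\ge1$, every square submatrix of $A$ is invertible, and $n\ge2K+(\lambda+1)m$.

Their proof is the only published one of this weighted statement that we know. It assumes a second minimizer, whose signal has some sparsity $s$, and bounds the supports of the two difference vectors by $m+s$ and $2K+\lambda m-\lambda s$. It then inserts the term $(1-\lambda)s$ into the hypothesis in order to compare these bounds, and arrives at an injective rectangular submatrix.

This weighted bookkeeping can be dropped. *Every* other feasible pair, optimal or not, has at least $n+1-K-m$ non-zero components, and each of them costs at least $1$.

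The ingredients of this argument are classical. The support inequality (2) below was proved by Tao [11] for Fourier matrices of prime order, and we use his one-sentence derivation from the non-vanishing of minors. The general form appears in Krahmer, Pfander and Rashkov [6, Proposition 3.4], and in coding theory as a characterization of MDS codes, cf. [7, Chapter 11]. Applying a support inequality to the difference of two representations goes back to Donoho and Stark [3] and Donoho and Elad [2]. Thus the simplification lies in the treatment of the weight and involves no new tool. For $\lambda=1$ the proof is the argument of [2] for the matrix $(A,I_n)$, with its spark bounded on the spot, and we claim no improvement on that combination.

The paper is organized as follows. Section 2 contains the proof and shows that the resulting bound is sharp. Section 3 gives a short argument for the only other statement proved in [9], which concerns the $\ell_1$ counterpart of $(\tilde{\mathrm P}_{0,0})$. None of the proofs relies on a cited result.

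## 2. $\ell_0$ Minimization

The usual uniqueness criterion says that a linear system has at most one $k$-sparse solution if any $2k$ columns of its matrix are linearly independent, cf. [2]. Quoting it for $(A,I_n)$ does not give the full theorem. A competing pair is only known to have at most $k=K+\lfloor\lambda m\rfloor$ non-zero components, so for $\lambda=2$ this route requires $n\ge2K+4m$ instead of $n\ge2K+3m$. A direct count avoids the loss.

**Proposition 2.1.** *Suppose that every square submatrix of $A\in\mathbb C^{n,N}$ is invertible. Let $b:=Ax_0+e_0$ with $\|x_0\|_0=m$ and $\|e_0\|_0=K$, and let $\lambda\ge1$. If*

$$(1)\qquad n+1>2K+(\lambda+1)m,$$

*in particular if $n\ge2K+(\lambda+1)m$, then $(x_0,e_0)$ is the unique solution of $(\tilde{\mathrm P}_{0,0})$.*

*Proof.* Let $(x,e)$ be any other feasible pair, so that $h:=x-x_0\ne0$ and $Ah=e_0-e$. If $Ah$ vanished in $\|h\|_0$ rows, these rows and the columns in $\operatorname{supp}h$ would form a singular square submatrix. Hence

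$$(2)\qquad n+1\le\|Ah\|_0+\|h\|_0.$$

The right-hand side is at most $(K+\|e\|_0)+(m+\|x\|_0)$, so

$$\|e\|_0+\lambda\|x\|_0\ \ge\ \|e\|_0+\|x\|_0\ \ge\ n+1-K-m\ >\ K+\lambda m.\qquad\square$$

Condition (1) is equivalent to $n\ge2K+m+\lfloor\lambda m\rfloor$. It saves one measurement compared with [9] whenever $\lambda m$ is not an integer.

Replacing $\lambda$ by $1$ in the last display may look wasteful. The next proposition shows that nothing is lost, because the competitor $x=0$ attains the bound. We use that the derivation of (2) applies to every $h\neq0$. The choice of a vector with equality in (2) follows [11].

**Proposition 2.2.** *Suppose that every square submatrix of $A\in\mathbb C^{n,N}$ is invertible. Let $1\le m\le n\le N$, $0\le K\le n$ and $\lambda\ge1$. If* (1) *fails, then there exist $x_0$ and $e_0$ with $\|x_0\|_0=m$ and $\|e_0\|_0=K$ such that $(x_0,e_0)$ is not the unique solution of $(\tilde{\mathrm P}_{0,0})$ for $b:=Ax_0+e_0$.*

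*Proof.* Set $r:=n+1-m$. Solving $m-1$ homogeneous equations in $m$ unknowns, we find $x_0\ne0$, supported in the first $m$ positions, such that $Ax_0$ is supported in the last $r$ positions. Since $m+r=n+1$, inequality (2) forces $\|x_0\|_0=m$ and $\|Ax_0\|_0=r$.

In each of the last $K$ positions $j$, put $(e_0)_j:=-(Ax_0)_j$ if this number is non-zero, and $(e_0)_j:=1$ otherwise. Let $e_0$ vanish elsewhere. Then $\|e_0\|_0=K$ and $\|b\|_0=|r-K|$. The failure of (1) means that $r-K\le K+\lambda m$, and clearly $K-r\le K+\lambda m$. Thus the feasible pair $(0,b)\ne(x_0,e_0)$ costs at most $K+\lambda m$. $\square$

## 3. $\ell_1$ Minimization

The convex counterpart of $(\tilde{\mathrm P}_{0,0})$ is

$$(\tilde{\mathrm P}_{1,1})\qquad \arg\min_{x,e}\ \|e\|_1+\lambda\|x\|_1\qquad\text{s.t.}\quad Ax+e=b.$$

By [9, Proposition 3.1], whether $(x_0,e_0)$ solves this problem depends only on its signs. The proof there uses subdifferentials, see also [5]. The triangle inequality is enough. The argument below is an elementary form of the known fact that $\ell_1$ recovery is a property of the faces of the unit ball, cf. [1]. We set $\operatorname{sgn}(z):=z/|z|$ for $z\ne0$ and $\operatorname{sgn}(0):=0$, and apply this componentwise.

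**Proposition 3.1.** *Let $A\in\mathbb C^{n,N}$ be arbitrary and $\lambda>0$. Suppose that $w=(x_0,e_0)$ and $\tilde w=(\tilde x_0,\tilde e_0)$ satisfy $\operatorname{sgn}(w)=\operatorname{sgn}(\tilde w)$. If $w$ solves $(\tilde{\mathrm P}_{1,1})$ for the data $b:=Ax_0+e_0$, then $\tilde w$ solves it for the data $\tilde b:=A\tilde x_0+\tilde e_0$. If the first solution is unique, so is the second.*

*Proof.* Write $\|(x,e)\|:=\|e\|_1+\lambda\|x\|_1$. Since the supports agree, there is $t>0$ with $t|\tilde w_j|\le|w_j|$ for all $j$. Since the signs agree, $\|w-t\tilde w\|=\|w\|-t\|\tilde w\|$. If $v$ is feasible for $\tilde b$, then $w-t\tilde w+tv$ is feasible for $b$, so

$$\|w\|\le\|w-t\tilde w+tv\|\le\|w\|-t\|\tilde w\|+t\|v\|.$$

Hence $\|\tilde w\|\le\|v\|$. If $w$ is the unique solution and $v\ne\tilde w$, then the first inequality is strict, and $\|\tilde w\|<\|v\|$. $\square$
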